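\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\proofname}{\normalfont\bfseries Proof}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}

\title{Concentration inequalities with six i.i.d.\ random variables\\ are undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many classical concentration inequalities bound a tail probability by an explicit function of a few moments. We prove that no algorithm can decide whether a given rational function of the first $m$ moments bounds $\Prob(X_1+\cdots+X_6\ge s)$ for all i.i.d.\ random variables in $[0,1]$, where $m$ and $s$ are fixed constants. When the mean and a histogram are prescribed instead, comparing the worst-case probability with a single number is already undecidable. Both problems are decidable if the independent variables may have different distributions. It follows that no checkable family of certificates, such as a sum-of-squares hierarchy, proves all valid inequalities for i.i.d.\ sums.

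We first solve exactly a moment problem whose unique extremal distribution is self-similar and has infinitely many atoms. We then use the successive atoms of this distribution to store the steps of an arbitrary computation.
\end{abstract}

\section*{Introduction.}

The best concentration inequality under given moment conditions is the value of an optimization problem. For a set $\X\subset\R$, a function $g:\X\to\R^m$ and the sum $S_n=X_1+\cdots+X_n$ of independent variables in $\X$, this problem is
\begin{equation}\label{eq:ind}
\rho_n(\mu)=\sup_{p_1,\ldots,p_n}\ \Prob_{p_1,\ldots,p_n}(S_n\ge s)\quad\text{such that}\quad \forall i,\ \E_{p_i}[g(X_i)]=\mu .
\end{equation}
Building on the semidefinite methods of \citet{BP} and \citet{Las}, \citet{MTB} bound Problem~\eqref{eq:ind} by convex programs, with the aim of generating concentration inequalities systematically. They ask how tight the resulting bounds are, and how to recover worst-case distributions. Most of their examples concern i.i.d.\ variables, which they model by equal moments. Requiring a common distribution leads instead to
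\begin{equation}\label{eq:iid}
\rho_n^{\rm iid}(\mu)=\sup_{p}\ \Prob_{p,\ldots,p}(S_n\ge s)\quad\text{such that}\quad \E_p[g(X_1)]=\mu .
\end{equation}

Problem~\eqref{eq:ind} is finite-dimensional \citep{Hoe}. Indeed, the integrals of $m+1$ integrable functions under a distribution are also their integrals under a distribution with at most $m+2$ atoms \citep{Ric,Rog}. Applying this to each marginal in turn preserves both the moments and the tail probability. For semi-algebraic data, the validity of an inequality is therefore a first-order sentence over the real field, which can be decided \citep{Tar}. The same holds for Problem~\eqref{eq:iid} with $n=2$ and power moments on an interval, where $2m+2$ atoms suffice \citep{HS}. For $n\ge3$, the literature offers necessary optimality conditions \citep{Mat,Mee} and solutions of special cases \citep{LMS}, but no general method.

Other questions about product measures are known to be undecidable. \citet{HN} proved this for inequalities between graph homomorphism densities, and \citet{DS} for inequalities between symmetric functions. Both reduce from Hilbert's tenth problem, and both have a rich supply of quantities to combine with arbitrary signs. Power sums, for instance, are the probabilities of the events $\{X_1=\cdots=X_k\}$. Problem~\eqref{eq:iid} has only one event, which is an increasing half-space. Closer to our setting, \citet{BF} maximize the probability of strict linear inequalities with coefficients of both signs, without moment constraints. They use self-similar distributions, and show that no finitely supported distribution is optimal for $X_1+X_2+X_3<2X_4$. For the closed event $\{S_n\ge s\}$, we know of no published undecidability result, and of no published example in which a supremum is attained only by distributions with infinite support.

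\paragraph{Research questions and assumptions.} Can the search for optimal inequalities for i.i.d.\ sums be automated, even with unlimited computing time? Can a worst-case distribution always be chosen with finite support? We study these questions for a fixed number of variables in $[0,1]$. All inputs are exact: a real algebraic number is given by an integer polynomial and an isolating interval.

\paragraph{Contributions.} We answer both questions negatively. The first result concerns bounds that are rational in the moments, like those of Markov, Chebyshev and Cantelli.

\begin{theorem}\label{th:power}
For every $n\ge6$, there are an integer $m$ and a rational number $s$ for which the following problem is undecidable. Given polynomials $\psi_1,\psi_2$ in $m$ variables with integer coefficients, decide whether
\[
\Prob(X_1+\cdots+X_n\ge s)\le\frac{\psi_1(\E[X_1],\ldots,\E[X_1^m])}{\psi_2(\E[X_1],\ldots,\E[X_1^m])}
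\]
holds for all i.i.d.\ variables in $[0,1]$ for which the denominator is nonzero.
\end{theorem}

The next two results concern a single numerical instance of Problem~\eqref{eq:iid}. Given disjoint compact intervals $I_1,\ldots,I_K\subset[0,1]$, possibly reduced to points, and probabilities $\pi_k$ summing to one, consider the constraints
\begin{equation}\label{eq:hist}
\E[X_1]=\mu,\qquad \Prob(X_1\in I_k)=\pi_k,\quad k=1,\ldots,K.
\end{equation}

\begin{theorem}\label{th:hist}
For every $n\ge6$, there are intervals $I_1,\ldots,I_K$ with algebraic endpoints and a rational number $s$ for which the following problem is undecidable. Given real algebraic numbers $\mu,\pi_1,\ldots,\pi_K,\rho$, decide whether $\Prob(S_n\ge s)\le\rho$ holds for all i.i.d.\ variables satisfying~\eqref{eq:hist}.
\end{theorem}

\begin{theorem}\label{th:atoms}
For every $n\ge6$, there are constraints~\eqref{eq:hist} and a threshold $s$, all with algebraic data, for which Problem~\eqref{eq:iid} has a unique maximizer, and this maximizer has infinitely many atoms.
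\end{theorem}

\paragraph{Outline of the paper.} Section~\ref{sec:chain} constructs an optimization problem over several measures whose minimizer is a geometric sequence of atoms. Section~\ref{sec:comp} perturbs it so that its minimum decreases exactly when a given computation halts. Section~\ref{sec:embed} merges the measures into one distribution and proves the three theorems. The main technical estimate is proved in Appendix~\ref{app:round}.

\section{A self-similar extremal problem.}\label{sec:chain}

We first work with several measures at once. A \emph{system} is a finite set of \emph{components} together with finitely many \emph{edges}. A component $i$ has a mass $\pi_i>0$, a slope $\lambda_i>0$ and a location $y_i\in[-1,1]$, and is either \emph{pinned} or \emph{free}. An edge is a tuple $e=(i_1,\ldots,i_5)$ of components with a weight $w_e\ge0$.

A family $p=(p_i)$ of nonnegative measures is \emph{admissible} if $p_i=\pi_i\delta_{y_i}$ for pinned $i$, and if $p_i$ has mass $\pi_i$, support in $[y_i,\infty)$ and a finite first moment for free $i$. Its \emph{energy} is $\En(p)=\Phi(p)+L(p)$, where
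\[
\Phi(p)=\sum_e w_e\,(p_{i_1}\otimes\cdots\otimes p_{i_5})(x_1+\cdots+x_5<0),\qquad L(p)=\sum_i\lambda_i\int x\,dp_i(x).
\]
The term $L$ pushes mass to the left, and $\Phi$ pushes it to the right. We balance the two so that the position and the mass of each atom are dictated by much heavier atoms. The resulting infinite cascade is reminiscent of chattering in optimal control \citep{Ful}.

\subsection{Construction of the system.}

We choose three parameters in the following order: a small rational $\kappa>0$, a large multiple $N$ of $4$, and a large integer $r\equiv N/2 \pmod N$. The letters $c,C$ denote positive absolute constants, and $c_N,C_N$ may depend on $\kappa$ and $N$. We write $o(1)$ for a quantity tending to zero as $r\to\infty$ with $\kappa,N$ fixed, uniformly in the measures.

Let $\beta$ be the positive root of $\beta^r+2\beta^2+\beta=1$. Then $\beta<1/2$ and $\beta=1/2-o(1)$. Moreover,
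\begin{equation}\label{eq:beta}
1-\beta-2\beta^2=\beta^r,\qquad 1-2\beta=\frac{\beta^r}{1+\beta}.
\end{equation}
Set $\theta=\beta^{1/4}$ and $\Theta=\theta^N$. The number $\Theta$ is small when $N$ is large.

\paragraph{Components.} For a sign $\sigma\in\{+,-\}$ and an \emph{index} $j\ge0$, place an atom of mass $\theta^j$ at $\sigma\beta^j$. Its \emph{type} is the pair $(\sigma,j)$, with $j$ read modulo $N$. Put $r_+=r$ and $r_-=r+1$. Each atom with $j<r_\sigma$ is a pinned component. The other atoms are called free, and those of a given type form one free component, whose mass is their total mass. Its location is $0$ if $\sigma=+$, and the position of its leftmost atom if $\sigma=-$. These atoms define an admissible family $\nu$. The slopes depend only on the type, and are chosen in Lemma~\ref{lem:quad}.

\paragraph{Edges.} An edge between five types stands for all the edges between their components, with the same weight. There are three kinds.
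\begin{itemize}
\item For each type $(\sigma,j)$, a \emph{tie edge} has one \emph{target} of this type, and four \emph{guides} of types
\[(-\sigma,j-r),\quad(\sigma,j-r+1),\quad(\sigma,j-r+2),\quad(\sigma,j-r+2).\]
Its weight is $\theta^{4r-5}$ if $\sigma=+$, and $\theta^{4r-5-4N}$ if $\sigma=-$.
\item For each type $(\sigma,j)$, a \emph{pair edge} has two targets of this type, and three guides of types
\[(-\sigma,j-r_\sigma),\quad(\sigma,j-r_\sigma+1),\quad(\sigma,j-r_\sigma+1).\]
Its weight is $\kappa\theta^{3r_\sigma-2}$.
\item A \emph{reading edge} has one \emph{reader} of type $(-,r\pm N/4)$, followed by four variables, each of type $(+,r)$ or $(+,r+N/2)$. All $32$ such edges are included, with weight $\theta^r$. They will serve in Section~\ref{sec:comp}.
\end{itemize}
All weights are at most $C_N\theta^r$. A tuple of atoms in a tie or pair edge is \emph{aligned at $j$} if the indices of its guides are exactly those displayed above, and not only modulo $N$. Tuples of reading edges are never aligned. By~\eqref{eq:beta}, guides aligned at $j$ add up to $-\sigma\beta^j$ in a tie edge. In a pair edge they add up to $-\sigma\tau_\sigma\beta^j$, where
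\[
\tau_+=\frac1{1+\beta}=\frac23+o(1),\qquad \tau_-=\frac1{\beta(1+\beta)}=\frac43+o(1).
\]
Thus a tie edge prevents an atom from moving to the left. A pair edge will make the energy strictly convex in the way mass is shared between consecutive atoms.

\subsection{Optimizing the masses.}

Call an admissible family $q$ \emph{atomic} if each component is carried by its atoms in $\nu$. Write $q_j^\sigma$ for the mass at $\sigma\beta^j$, and
\[
M_j^\sigma=q_j^\sigma+q_{j+N}^\sigma+q_{j+2N}^\sigma+\cdots,\qquad M_j^0=\frac{\theta^j}{1-\Theta},
\]
so that $M_j^\sigma=M_j^0$ at $\nu$. Let $A_j^\sigma$ (resp.\ $B_j^\sigma$) be the weight of the tie (resp.\ pair) edge of type $(\sigma,j)$, multiplied by the masses of the guides aligned at $j$. It is zero if one of their indices is negative. Otherwise, the weights were chosen so that
\begin{equation}\label{eq:ref}
A_j^+=\beta^j,\qquad A_j^-=\beta^{j-N},\qquad B_j^\sigma=\kappa\theta^{3j}\qquad\text{at }q=\nu.
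\end{equation}
Define the \emph{level} of a non-aligned tuple as its smallest index. The level of a tuple aligned at $j$ is the smallest of $j$ and the indices of its targets.

\begin{lemma}\label{lem:atomic}
A tuple of atoms of level $\ell$ has a sum of modulus at least $c\beta^\ell$, unless it is an aligned tuple of a tie edge. Moreover, for atomic $q$,
\begin{equation}\label{eq:phi}
\begin{aligned}
\Phi(q)=\sum_{\ell\ge0}P_\ell&+\sum_{j\ge r}\Big\{A_j^+M_{j+N}^++B_j^+(M_{j+N}^+)^2\Big\}\\
&+\sum_{j\ge r}\Big\{-A_j^-M_j^-+B_j^-\big((M_{j+N}^-)^2-2M_j^-M_{j+N}^-\big)\Big\}.
\end{aligned}
\end{equation}
Here $P_\ell$ is a homogeneous polynomial of degree $5$ in the variables $M_i^\pm$ with $\ell\le i\le\ell+N+2$. Its coefficients lie in $\Q(\theta)$ and have modulus at most $C_N\theta^r$, and $P_{\ell+N}$ is obtained from $P_\ell$ by shifting all indices by $N$.
\end{lemma}

\begin{proof}
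In a reading edge, the index of the reader differs from the other four by at least $N/4$. The variables of smallest index therefore dominate the sum.

In a tie or pair edge, let $\ell_t$ and $\ell_g$ be the smallest indices of the targets and of the guides. Since $r\equiv N/2$, we have $|\ell_t-\ell_g|\ge N/2-2$. Call a guide \emph{leading} if its index is at most $\ell_g+2$. The other guides have index at least $\ell_g+N-2$, and the tuple is aligned exactly when all guides are leading. Every nonempty proper subsum of $(-1,\beta,\beta^2,\beta^2)$ or of $(-1,\beta,\beta)$ has modulus at least $\beta^2$. Hence the guides of a non-aligned tuple add up to at least $c\beta^{\ell_g}$ in modulus. The full sum then has modulus at least $c\beta^{\ell}$. Its sign is $\sigma$ if $\ell_t<\ell_g$, and is that of the sum of the leading guides otherwise.

Consider now a pair edge aligned at $j$. If $\ell_t<j$, the targets dominate. Otherwise, the modulus of their sum divided by $\beta^j$ is within $2\beta^N$ of $0$, $1$ or $2$, and so stays away from $\tau_\sigma$. This proves the first assertion.

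To obtain~\eqref{eq:phi}, first count every aligned tuple as if its sum had sign $\sigma$. With this convention, the sign of a tuple depends only on its smallest index $\ell$ and on which variables have index at most $\ell+2$. Such a variable contributes a factor $q_i^\pm=M_i^\pm-M_{i+N}^\pm$ with $\ell\le i\le \ell+2$. Any other variable contributes a factor $M_i^\pm$ with $\ell+2<i\le\ell+N+2$. Collecting the negative tuples with smallest index $\ell$ defines $P_\ell$.

It remains to correct the tuples aligned at $j$. For $\sigma=+$, the sum is negative exactly when all targets have index greater than $j$. For $\sigma=-$, it is nonnegative exactly when all targets have index at least $j$ and, in a pair edge, they do not both have index $j$. These corrections give the two other sums in~\eqref{eq:phi}.
\end{proof}

Put $\Delta_j^\sigma=M_{j+N}^\sigma-M_{j+N}^0$, which vanishes for $j<r_\sigma$, and let $D(q)=\sum_{\sigma,j}\theta^{3j}(\Delta_j^\sigma)^2$.

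\begin{lemma}\label{lem:quad}
There are slopes in $\Q(\theta)\cap[1/2,2]$ such that every atomic family with $M_j^\sigma\le2\theta^j/\Theta$ for all $\sigma,j$ satisfies
\[
\En(q)-\En(\nu)\ge\frac\kappa2\,D(q).
\]
\end{lemma}

\begin{proof}
We expand~\eqref{eq:phi} around $\nu$ in the variables $M_{j+N}^\sigma$, $j\ge r_\sigma$. All series converge geometrically.

\emph{First order.} The variable $M_{j+N}^\sigma$ occurs in finitely many terms. By~\eqref{eq:ref}, its explicit occurrences inside the braces contribute $\sigma\beta^j(1+O(\kappa))$ to the partial derivative at $\nu$. The polynomials $P_\ell$ contribute $o(1)\beta^j$. So do its occurrences inside the coefficients $A_i^\pm,B_i^\pm$, because these have $i\ge j+r-2$.

For $j\ge r_\sigma$, none of these terms is affected by the absence of negative indices. By homogeneity, replacing $j$ by $j+N$ thus multiplies the derivative by exactly $\Theta^4=\beta^N$. The derivative is therefore $\sigma\lambda(1-\beta^N)\beta^j$, for some $\lambda\in\Q(\theta)\cap[1/2,2]$ depending only on the type $(\sigma,j)$. We take this $\lambda$ as the slope. The corresponding derivative of $L$ is $\sigma\lambda(\beta^{j+N}-\beta^j)$, so the first-order terms of $\En$ cancel.

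\emph{Remainder.} Let $\xi_j=\max_\sigma|M_j^\sigma-M_j^0|/\theta^j$. Then $\xi_j\le C_N$ and $\sum_j\theta^{5j}\xi_j^2\le D(q)$. The remainder of $P_\ell$ has modulus at most $C_N\theta^{r+5\ell}\sum_{i=\ell}^{\ell+N+2}\xi_i^2$, and these add up to $o(1)D(q)$.

If the coefficients $A_j^\sigma,B_j^\sigma$ are frozen at their values~\eqref{eq:ref}, the remainder of the other two sums is exactly
\[
\kappa D(q)-2\kappa\sum_j\theta^{3j}\Delta_{j-N}^-\Delta_j^-\ \ge\ \kappa\,(1-2\Theta^{3/2})\,D(q),
\]
where the inequality is Cauchy--Schwarz. Unfreezing them changes the remainder of the $j$th term by at most $C_N\theta^{5j}(a_j^2+a_jb_j)$. Here $a_j$ is the largest $\xi_i$ with $|i-(j-r)|\le N+2$, and $b_j=\max(\xi_j,\xi_{j+N})$. Since
\[
\theta^{5j}(a_j^2+a_jb_j)\le2\theta^{5r/2}\big(\theta^{5(j-r)}a_j^2+\theta^{5j}b_j^2\big),
\]
these changes also add up to $o(1)D(q)$.
\end{proof}

\subsection{Optimizing over all admissible families.}

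We now round an arbitrary admissible family $p$ to an atomic one. Give each free atom $\sigma\beta^j$ the cutoff $\sigma\beta^j-\beta^j/8$. A point $x$ of a free component receives the index of the largest cutoff of this component that is at most $x$. If there is no such largest cutoff, it receives the index $\infty$. Pinned atoms keep their index.

Let $M_j^\sigma(p)$ be the mass of the points of type $(\sigma,j)$ with index at least $j$, and set
\[
J=\inf\big\{j:\ |M_j^\sigma(p)-M_j^0|>\theta^j/20\ \text{ for some }\sigma\big\}\ \ge\ r+N .
\]
If $J=\infty$, the points of index $\infty$ have no mass, and we set $\theta^{5J}=0$. If $J<\infty$, we replace each index in $[J,\infty]$ by the index of the same type in $[J,J+N)$. Finally, we move each point $x$ to the atom $\bar x$ of its index. This yields an atomic family $q$, the \emph{rounding} of $p$. By the definition of $J$ and the inequality $M_{j}^\sigma\le M_{j-N}^\sigma$, it satisfies
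\begin{equation}\label{eq:dom}
M_j^\sigma\le2\theta^j\ \ (j<J),\qquad M_j^\sigma\le2\theta^j/\Theta\ \ (j\ge0),\qquad |q_j^\sigma-\theta^j|\le\theta^j/10\ \ (j<J-N).
\end{equation}
Let $U=\sum_i\int|x-\bar x|\,dp_i(x)$ be the total displacement.

\begin{lemma}\label{lem:round}
We have $\En(p)-\En(q)\ge U/4-C\,\Theta^{-2}\theta^{5J}$. This remains true if free components are split into several components with the same slope and location, and if the reading edges between components receive arbitrary weights in $[0,2\theta^r]$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

If $J<\infty$, then $|\Delta_{J-N}^\sigma|>\theta^J/20$ for some $\sigma$, so $D(q)\ge\Theta^{-3}\theta^{5J}/400$. For large $N$, this outweighs the error in Lemma~\ref{lem:round}. In all cases, we obtain
\begin{equation}\label{eq:margin}
\frac\kappa2\,D(q)-C\,\Theta^{-2}\theta^{5J}\ \ge\ \theta^{5J}.
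\end{equation}

\begin{proposition}\label{prop:base}
The family $\nu$ is the unique minimizer of $\En$ among admissible families.
\end{proposition}

\begin{proof}
Add the inequalities of Lemmas~\ref{lem:quad} and~\ref{lem:round}. If $J<\infty$, then~\eqref{eq:margin} gives $\En(p)>\En(\nu)$. If $J=\infty$, then $\En(p)-\En(\nu)\ge U/4+\kappa D(q)/2$, which vanishes only for $p=\nu$.
\end{proof}

Finitely many edges thus force infinitely many atoms. We next use these atoms as an unbounded memory.

\section{Encoding a computation along the atoms.}\label{sec:comp}

We use the following form of Post's correspondence problem. Fix pairs of words $(\mathsf a_1,\mathsf b_1),\ldots,(\mathsf a_h,\mathsf b_h)$. Call an input pair $(\mathsf a,\mathsf b)$ \emph{solvable} if $\mathsf a\mathsf a_{i_1}\cdots\mathsf a_{i_k}=\mathsf b\mathsf b_{i_1}\cdots\mathsf b_{i_k}$ for some $k\ge0$ and some $i_1,\ldots,i_k$. For suitable fixed pairs, the halting problem reduces to solvability. This is the reduction of \citet[Section 8.5]{HU} applied to a universal Turing machine, since only its initial pair depends on the input of the machine. In particular, the set of unsolvable inputs is not recursively enumerable.

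\subsection{A quartic inequality for sequences.}

Fix a rational $\zeta$ with $0<\zeta\le\min(1/2,\Theta^{1/2})$.

\begin{lemma}\label{lem:post}
There are an integer $d$, a quartic form $Q$ on $\R^d\times\R^d$ with rational coefficients, and a computable map from inputs to vectors $v^\star\in\Q^d$, with the following properties.
\begin{enumerate}
\item[(i)] If the input is unsolvable, then $\sum_{k=1}^KQ(v_k,v_{k+1})\ge0$ for all $K$ and all sequences with $v_1=v^\star$.
\item[(ii)] There is a sequence with $v_1=v^\star$, $\|v_k\|_\infty\le\zeta^k/2$ and $Q(v_k,v_{k+1})\le0$ for all $k\ge1$. If the input is solvable, one of these values of $Q$ is negative. Otherwise they all vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the encoding of words by matrices due to \citet{Pat}. Regard letters as nonzero digits in some base $b$, so that a word $\mathsf a$ is determined by its value $[\mathsf a]$. On $(\R^3)^h$, let $T_0$ permute the $h$ blocks cyclically, and let $T_1$ act on block $i$ by
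\[
(x,y,t)\mapsto\big(b^{|\mathsf a_i|}x+[\mathsf a_i]t,\ b^{|\mathsf b_i|}y+[\mathsf b_i]t,\ t\big).
\]
Let $z^\star$ have first block $([\mathsf a],[\mathsf b],1)$ and all other blocks zero. Let $\phi_0$ and $\phi_1$ be the sums over all blocks of $t$ and of $x-y$. On the orbit of $z^\star$ under products of $T_0$ and $T_1$, we have $\phi_0>0$ and $\phi_1/\phi_0\in\mathbb Z$. Moreover, $\phi_1$ vanishes somewhere on the orbit if and only if the input is solvable. These properties survive multiplication of $T_0,T_1,z^\star$ by positive rationals. We may thus assume $\|T_0\|,\|T_1\|\le\zeta$ and $\|z^\star\|\le\zeta^2/2$, in Euclidean norms.

Let $\Lambda$ be an integer bounding $\|\phi_0\|$ and $\|\phi_1\|$, and put $\gamma=1/(16\Lambda^2)$. For $v=(z,\omega)$ and $v'=(z',\omega')$ in $\R^{3h}\times\R$, define
\[
Q(v,v')=\|z'-T_0z\|^2\,\|z'-T_1z\|^2+\omega'^2\Big(\omega'^2-\gamma\big(\phi_0(z)^2-2\phi_1(z)^2\big)\Big),
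\]
and let $v^\star=(z^\star,0)$.

(i) Let $e_k=\min(\|z_{k+1}-T_0z_k\|,\|z_{k+1}-T_1z_k\|)$. The first term of $Q(v_k,v_{k+1})$ is at least $e_k^4$. Let $\bar z_k$ be the exact orbit of $z^\star$ that follows the minimizing choices, and put $E_k=\|z_k-\bar z_k\|$. Then $E_1=0$ and $E_{k+1}\le E_k/2+e_k$. By convexity $E_{k+1}^4\le E_k^4/2+8e_k^4$, so
\[
\sum_{k\le K}E_k^4\le16\sum_{k\le K}e_k^4 .
\]
Since the input is unsolvable, $|\phi_0(\bar z_k)|\le|\phi_1(\bar z_k)|$. It follows that $|\phi_0(z_k)|\le|\phi_1(z_k)|+2\Lambda E_k$, and hence $\phi_0(z_k)^2-2\phi_1(z_k)^2\le8\Lambda^2E_k^2$. The second term of $Q(v_k,v_{k+1})$ is then at least $-16\gamma^2\Lambda^4E_k^4=-E_k^4/16$. Summing over $k$ proves (i).

(ii) An exact orbit with all $\omega_k=0$ gives $Q(v_k,v_{k+1})=0$ for all $k$. If the input is solvable, choose the orbit so that $\phi_1(z_k)=0$ for some $k$, and set $\omega_{k+1}=\sqrt{\gamma/2}\,\phi_0(z_k)$ for this $k$ only. This makes one term negative and leaves the others unchanged. The bounds follow from $|\omega_{k+1}|\le\|z_k\|\le\zeta^{k+1}/2$.
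\end{proof}

\subsection{Coloring the atoms.}

\begin{proposition}\label{prop:system}
There are a system and numbers $f,L_0$ with the following properties. The locations, slopes, weights and $L_0$ are fixed elements of $\Q(\theta)$. The masses and $f$ are fixed polynomials in $(\theta,v^\star)$ with rational coefficients, and the masses lie between two positive constants. Moreover:
\begin{enumerate}
\item[(i)] If the input is unsolvable, every admissible family has energy at least $f$.
\item[(ii)] There is an admissible family $p^\star$, supported in $[-1,1]$, with $L(p^\star)=L_0$. Its energy equals $f$ if the input is unsolvable, and is less than $f$ if the input is solvable.
\end{enumerate}
\end{proposition}

\begin{proof}
Start from the system of Section~\ref{sec:chain}. Split each of the free components of types $(+,r)$ and $(+,r+N/2)$ into $2d+1$ components, whose \emph{colors} are $0$ and the signed basis vectors $\pm\mathbf e_1,\ldots,\pm\mathbf e_d$ of $\R^d$. Pinned atoms have color $0$. With $\alpha=\theta^r/(2d)$, the color $\pm\mathbf e_i$ receives mass $\alpha/2$ in the first type and $\alpha(\zeta\pm v_i^\star)/2$ in the second. The color $0$ receives the rest.

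We modify only the reading edges. Put $j_k=r+kN/2$ and $i_k=j_k-N/4$. For a reader of type $(-,i_k)$, a variable of color $\mathbf c$ has the label $(\mathbf c,0)$ if its type is $(+,j_k)$, and $(0,\mathbf c)$ if its type is $(+,j_{k+1})$. Let $\widetilde Q$ be the symmetric $4$-linear form associated with $Q$. After scaling $Q$, we may assume $|\widetilde Q|\le1$ on labels. Give each reading edge the weight $\theta^r(1+\widetilde Q)$, where $\widetilde Q$ is evaluated at its four labels. The new energy is $\En+Z$, where $\En$ ignores colors and $Z$ collects the terms in $\widetilde Q$.

For an atomic family $q$ and $k\ge0$, let $v_k$ be the integral of the color over the points of type $(+,j_k)$ with index at least $j_k$. The prescribed masses give $v_0=0$ and $v_1=\alpha v^\star$. A tuple whose reader has index $i_k$ is negative exactly when its four other indices exceed $i_k$. By multilinearity,
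\begin{equation}\label{eq:Z}
Z(q)=Z_0+\theta^r\sum_{k\ge1}q_{i_k}^-\,Q(v_k,v_{k+1}).
\end{equation}
Here $Z_0$ is the contribution of the pinned readers, a fixed combination of $Q(0,\alpha v^\star)$ and $Q(\alpha v^\star,0)$. Set $f=\En(\nu)+Z_0$ and $L_0=L(\nu)$. By Lemma~\ref{lem:atomic}, $\En(\nu)$ and $L(\nu)$ are finite sums of geometric series, and belong to $\Q(\theta)$.

(i) Let $p$ be admissible, and round it to $q$ while keeping colors. Lemmas~\ref{lem:quad} and~\ref{lem:round}, together with~\eqref{eq:margin}, give
\[
\En(p)+Z(p)\ \ge\ f+\theta^{5J}+\theta^r\sum_{k\ge1}q_{i_k}^-\,Q(v_k,v_{k+1}).
\]
As long as $i_k<J-N$, the weights $q_{i_k}^-$ are positive and decreasing, by~\eqref{eq:dom}. This part of the sum is nonnegative, by Lemma~\ref{lem:post}(i), the homogeneity of $Q$ and summation by parts. For the other terms, $|\widetilde Q|\le1$ and~\eqref{eq:dom} give $q_{i_k}^-|Q(v_k,v_{k+1})|\le C_N\theta^{5i_k}$, with $C_N$ independent of $Q$. They contribute at most $C_N\theta^r\theta^{5J}\le\theta^{5J}$ in modulus.

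(ii) Take the sequence $(v_k)$ of Lemma~\ref{lem:post}(ii), with $v_0=0$, and let $F_k^{\pm i}=\alpha(\zeta^k\pm v_{k,i})/2$. On the positive atom of index $j_k$, give the color $\pm\mathbf e_i$ the mass $F_k^{\pm i}-F_{k+2}^{\pm i}$. These masses are nonnegative because $\zeta\le1/2$. They add up to at most $d\alpha\zeta^k\le\theta^{j_k}/2$, and the rest of the atom receives the color $0$. This defines an admissible coloring $p^\star$ of $\nu$, whose color integrals are $\alpha v_k$. The claim follows from~\eqref{eq:Z}.
\end{proof}

\section{From systems of measures to i.i.d.\ random variables.}\label{sec:embed}

Fix $n\ge6$. We place all components of a system far apart on the real line, so that a single event $\{S_n\ge s\}$ reproduces all the edges. We work in a large interval $\X$ with integer endpoints. An increasing rational affine map sends $\X$ to $[0,1]$, and changes the threshold and the moments by rational affine maps.

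\subsection{Merging the components.}

We first normalize the system. For a small rational $\alpha>0$, replace $p_i$ by $\alpha\lambda_ip_i$, the weight $w_e$ by $\alpha w_e/\prod_{i\in e}(\alpha\lambda_i)$, and all slopes by $1$. This multiplies $\Phi,L,f$ and $L_0$ by $\alpha$. Add a component $o$ pinned at $0$, with a small rational mass $\pi_o$, so that the total mass is at most $1/4$. Append $n-6$ copies of $o$ to each edge, and divide its weight by $\pi_o^{n-6}$. Finally, merge edges that differ by a permutation, so that edges are distinct multisets of $n-1$ components.

For each free component $i$, we also introduce a \emph{wall edge}, made of $i$ and $n-2$ copies of $o$. It will replace the support constraint of this component in the proof of Theorem~\ref{th:power}.

Number the components from $1$ to $I$, and set $b=3n$ and $s=b^{I+2}$. We use three kinds of \emph{bins}:
\begin{itemize}
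\item each component $i$, with center $c_i=b^i$;
\item one \emph{marker} for each ordinary or wall edge $e$, with center $c_e=s-\sum_{i\in e}c_i$;
\item three \emph{idle} bins, with centers $-ns$, $-2ns$ and $-3ns$.
\end{itemize}
Let $\X$ contain all points within distance $1$ of a center.

A sum of $n$ centers is less than $s$ if it involves an idle bin or no marker. Otherwise, it exceeds $s$ if it involves at least two markers. By uniqueness of expansions in base $b$, it equals $s$ exactly when it consists of a marker $e$ and the components of $e$. In all other cases it differs from $s$ by at least $b>n$.

Suppose that the law of $X_1$ is the sum, over all bins, of the images of measures $p_i$ under $x\mapsto c_i+\varepsilon x$, where $\varepsilon>0$ and each image lies within distance $1$ of its center. Then
\begin{equation}\label{eq:embed}
\Prob(S_n\ge s)=G(\pi)-\sum_e n_e\,\Big(p_e\otimes\bigotimes_{i\in e}p_i\Big)(x_1+\cdots+x_n<0).
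\end{equation}
Here $\pi$ lists the masses of all bins, the integer polynomial $G(\pi)$ is the probability that the centers add up to at least $s$, and $n_e$ is the number of orderings of the marker $e$ together with its components.

Given a small $\eta>0$, we pin the markers at $p_e=\pi_e\delta_{y_e}$, where
\begin{equation}\label{eq:markers}
(\pi_e,y_e)=\Big(\frac{\eta^2w_e}{n_e},\,0\Big)\ \text{ for an ordinary edge},\qquad
(\pi_e,y_e)=\Big(\frac{\eta}{n_e\pi_o^{n-2}},\,-y_i\Big)\ \text{ for the wall of }i.
\end{equation}
When $p_o=\pi_o\delta_0$, the sum in~\eqref{eq:embed} then equals $\eta^2\Phi_\eta(p)$, where
\[
\Phi_\eta(p)=\Phi(p)+\frac1\eta\sum_{i\ \rm free}p_i\big((-\infty,y_i)\big).
\]
For admissible families, $\Phi_\eta=\Phi$.

\subsection{Constraints on the mean and on a histogram.}

\begin{proof}[\normalfont\bfseries Proof of Theorems~\ref{th:hist} and~\ref{th:atoms}]
Apply the construction to Proposition~\ref{prop:system}, with $\varepsilon=1$ and a fixed small rational $\eta$. As intervals, take $c_i+[y_i,1]$ for free components, and the point $c_i+y_i$ for pinned components and markers. Prescribe their masses $\pi_i$, and put the remaining mass at the center of one idle bin. Prescribe the mean $\mu=\sum_i\pi_ic_i+L_0$, where the sum runs over all bins.

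Distributions satisfying~\eqref{eq:hist} correspond exactly to admissible families supported in $[-1,1]$ with $L(p)=L_0$. For them, $\Prob(S_n\ge s)=G(\pi)-\eta^2\Phi(p)$. By Proposition~\ref{prop:system}, the bound $\rho=G(\pi)-\eta^2(f-L_0)$ is valid if and only if the input is unsolvable, and in that case it is attained. This proves Theorem~\ref{th:hist}.

For Theorem~\ref{th:atoms}, apply the same construction to the system of Section~\ref{sec:chain}, with $L_0=L(\nu)$. By Proposition~\ref{prop:base}, the distribution corresponding to $\nu$ is the only maximizer.
\end{proof}

\subsection{Power moments on an interval.}

Power moments cannot impose the histogram and the support constraints exactly. They do so approximately when the bins are narrow, and the error can be included in the bound.

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{th:power}]
We use the bins built from Proposition~\ref{prop:system}. In this proof, constants $C$ may depend on $n$ and on the fixed data of the system, but not on the input.

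\emph{Local moments.} Let $\Pi(x)=\prod_i(x-c_i)^4$, where the product runs over all bins, and let $m=\deg\Pi$. For each bin $i$ and $k\in\{0,1,2\}$, Hermite interpolation gives a rational polynomial $g_{i,k}$ of degree less than $m$ that agrees up to order $3$ with $(x-c_i)^k$ at $c_i$, and with $0$ at the other centers. On $\X$,
\begin{equation}\label{eq:hermite}
\big|g_{i,k}(x)-(x-c_i)^k\mathbf 1_{|x-c_i|\le1}\big|\le C\,\Pi(x),\qquad \mathbf 1_{\min_i|x-c_i|>1}\le C\,\Pi(x).
\end{equation}
Let $X$ be any random variable in $\X$, and let $i',i''$ be two of the idle bins. Define
\[
\eta=\E[g_{i',0}(X)]^2,\qquad t=16\,\E[g_{i'',0}(X)]^2,\qquad\varepsilon=\eta^5,\qquad \hat\mu_{i,k}=\varepsilon^{-k}\,\E[g_{i,k}(X)],
\]
assuming $\eta\ne0$. The quantity $t$ stands in for the irrational number $\theta$, which is the positive root of $\chi(t)=t^{4r}+2t^8+t^4-1$. Since $\chi$ is convex and $\chi(0)=-1$, we have $|t-\theta|\le|\chi(t)|$. Write the data of the system and of~\eqref{eq:markers} as fixed rational polynomials in $(\theta,v^\star,\eta)$. We denote by $\pi_i[t]$, $y_i[t]$ and $f[t]$ the result of replacing $\theta$ by $t$.

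\emph{The bound.} We call \emph{defects} the following quantities:
\begin{itemize}
\item $\chi(t)$ and $\varepsilon^{-2}\,\E[\Pi(X)]$;
\item $\hat\mu_{i,0}-\pi_i[t]$, for all components and markers;
\item $\hat\mu_{i,2}-2y_i[t]\,\hat\mu_{i,1}+y_i[t]^2\,\hat\mu_{i,0}$, for pinned components and markers.
\end{itemize}
Let $V=\sum_{i\ \rm free}\hat\mu_{i,2}$. For a small rational $\eta_0>0$ and a large integer $C_0$, both independent of the input, set
\begin{align*}
R&=(\eta/\eta_0)^4+\varepsilon^{-2}\sum(\text{defect})^2,\\
\varphi&=G(\hat\mu_{\cdot,0})-\eta^2\Big(f[t]-\sum_{i=1}^I\hat\mu_{i,1}\Big)+C_0\,\eta^3(1+V),\\
\psi&=\varphi+(2+\varphi^2)R .
\end{align*}
Then $\psi=\psi_1/\psi_2$, where $\psi_1,\psi_2$ are integer polynomials in the first $m$ moments, computable from the input, and $\psi_2$ is a multiple of a power of $\eta$. We show that $\Prob(S_n\ge s)\le\psi$ is valid if and only if the input is unsolvable.

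\emph{Unsolvable inputs.} If $R\ge1$, then $\psi\ge\varphi+2+\varphi^2\ge1$. Assume $R<1$, so that $\eta<\eta_0$ and all defects have modulus at most $\varepsilon$. Let $p_i$ be the law of $(X-c_i)/\varepsilon$ restricted to the event $|X-c_i|\le1$. By~\eqref{eq:hermite}, the mass outside these events is at most $C\varepsilon$, and $|\hat\mu_{i,k}-\int x^kdp_i|\le C\varepsilon$. The mass of each component and marker is thus within $C\varepsilon$ of $\pi_i$. For pinned components and markers, we also have $\int(x-y_i)^2dp_i\le C\varepsilon$, and hence
\[
p_i(|x-y_i|>\eta)\le C\eta^3 .
\]

Define $p_i'=\pi_i\delta_{y_i}$ for pinned components and markers. For a free component, let $p_i'$ be $p_i$ translated by $n\eta$ to the right and rescaled to mass $\pi_i$.

Consider a marker together with the components of its edge, and a tuple of points with nonnegative sum whose pinned coordinates, marker included, are within $\eta$ of their locations. The modified tuple also has a nonnegative sum. If it has a free coordinate, this is due to the translation. If it has none, its sum is at least $-n\eta$ and belongs to a fixed finite set, so it is nonnegative for small $\eta_0$. All other tuples of bins are decided by their centers. The computation leading to~\eqref{eq:embed} therefore gives
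\begin{equation}\label{eq:stab}
\Prob(S_n\ge s)\le G(\hat\mu_{\cdot,0})-\eta^2\Phi_\eta(p')+C\eta^3 .
\end{equation}

Moving each point $x$ of a free component to $\max(x,y_i)$ makes $p'$ admissible and does not increase $\Phi$. The displacement is $(y_i-x)^+\le\eta^{-1}\mathbf 1_{x<y_i}+\eta(x-y_i)^2$. Proposition~\ref{prop:system}(i) then yields
\[
\Phi_\eta(p')\ \ge\ f-L(p')-\eta\sum_{i\ \rm free}\int(x-y_i)^2dp_i'\ \ge\ f[t]-\sum_{i=1}^I\hat\mu_{i,1}-C\eta(1+V).
\]
With~\eqref{eq:stab}, this gives $\Prob(S_n\ge s)\le\varphi\le\psi$ for $C_0$ large.

\emph{Solvable inputs.} Take the family $p^\star$ of Proposition~\ref{prop:system}(ii) and a small $\bar\eta>0$. Embed $p^\star$ at the scale $\bar\varepsilon=\bar\eta^5$, with the markers~\eqref{eq:markers} for the parameter $\bar\eta$. Put the masses $\sqrt{\bar\eta}$ and $\sqrt\theta/4$ at the centers of $i'$ and $i''$, and the remaining mass at the third idle center. Then
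\[
\Prob(S_n\ge s)=G(\pi)-\bar\eta^2\Phi(p^\star),\qquad \E[\Pi(X)]=O(\bar\varepsilon^4).
\]
By~\eqref{eq:hermite}, we have $\eta=\bar\eta+O(\bar\varepsilon^4)$, $t=\theta+O(\bar\varepsilon^4)$ and $\hat\mu_{i,k}=\int x^kdp_i+O(\bar\varepsilon^2)$, where $p_i$ is the measure placed in bin $i$. All defects are thus $O(\bar\varepsilon^2)$, so $R=O(\bar\eta^4)$ and
\[
\psi=G(\pi)-\bar\eta^2(f-L_0)+O(\bar\eta^3).
\]
Since $\Phi(p^\star)<f-L_0$, the inequality fails for small $\bar\eta$.
\end{proof}

\subsection{Consequences for certificates.}

By a \emph{certificate system}, we mean an algorithm that receives an inequality and a finite string, and that accepts only if the inequality is valid. Sum-of-squares identities of arbitrary degree with algebraic coefficients are an example. So are formal proofs in any sound, recursively axiomatized theory.

\begin{corollary}
For every certificate system, some valid inequality of the form considered in Theorem~\ref{th:power} has no certificate. The same holds for Theorem~\ref{th:hist}, with an inequality that is attained.
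\end{corollary}

\begin{proof}
In both reductions, the valid inequalities are those built from unsolvable inputs. If they all had certificates, a search over all strings would enumerate the unsolvable inputs, which is impossible.
\end{proof}

\section{Conclusion and future works.}

\paragraph{Conclusion.} Equal moments and equal distributions lead to problems of different natures. With equal moments, worst-case distributions need few atoms and every semi-algebraic inequality can be decided. With a common distribution and six summands, the worst case can be an infinite self-similar object. The statement that a given Turing machine never halts is then equivalent to one explicit tail inequality. No constructive approach can therefore be both exact and complete for i.i.d.\ sums.

\paragraph{Future works.} Our results concern exact statements, and do not rule out approximating $\rho_n^{\rm iid}$ to a prescribed precision. They leave open the cases $n=3,4,5$. They also use a large fixed number of constraints, and say nothing about the mean alone, or the mean and the variance. Finally, Theorems~\ref{th:hist} and~\ref{th:atoms} rely on a histogram. We do not know whether they hold for a single vector of power moments on an interval.

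\appendix
\section{Proof of Lemma~\ref{lem:round}.}\label{app:round}

Write $u=x-\bar x$ for the displacement of a point, and $U^\pm=\sum_i\int u^\pm dp_i$. For a tuple of points in an edge, let $S$ be its sum and $\bar S$ its rounded sum. Indices, levels and alignment refer to the rounded tuple. The \emph{weight} of a set of tuples is its product mass multiplied by the weight of the edge. We have
\begin{equation}\label{eq:diff}
\Phi(p)-\Phi(q)\ \ge\ \text{weight}\{S<0=\bar S\}-\text{weight}\{\bar S<0\le S\},
\end{equation}
where both terms are summed over all edges. We call the tuples of the second set \emph{rescued}. About the reading edges, we only use that their weights lie in $[0,2\theta^r]$, so the proof covers both assertions of the lemma.

We record three consequences of~\eqref{eq:dom}.
\begin{enumerate}
\item[(a)] For $v>0$, the points of a given type whose index $j$ satisfies $\beta^j\le v$ have mass at most $C_Nv^{1/4}$.
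\item[(b)] The coefficients $A_j^\sigma,B_j^\sigma$ are within a factor $2$ of their values at $\nu$ when $j<J+r-N-2$. They are always at most $C_N$ times these values. Hence, for large $r$ and all $i<J+2N$,
\[
\sum_{j\ge i}B_j^\sigma\le C\kappa\theta^{3i},\qquad \sum_{j\ge i}A_j^-\le C\beta^{i-N}.
\]
\item[(c)] In an aligned tuple with $k\in\{1,2\}$ targets, the index of any one guide determines $j$. The weight of the edge multiplied by the masses of the other $4-k$ guides is at most $C_N\theta^r\theta^{(4-k)j}$.
\end{enumerate}

\subsection{The weight of rescued tuples.}

\emph{Non-aligned tuples.} By Lemma~\ref{lem:atomic}, a rescued tuple of level $\ell$ has a coordinate with $u\ge c\beta^\ell$. Fix this coordinate. The four others have index at least $\ell$, so by (a) they lie in a set of product mass at most $C_Nu$. We integrate over the fixed coordinate and sum over the $O(N)$ edges between types. The total weight is at most $C_N\theta^rU^+=o(1)U^+$.

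\emph{Aligned tuples of level $\ell\ge J$.} All targets have the index $i\in[J,J+N)$ of their type, and the tuple is aligned at some $j\ge i$. By (b), the weight in a pair edge is at most $C\theta^{3i}(2\theta^i/\Theta)^2$. In a tie edge, $\bar S<0$ forces $\sigma=-$ and $j\ge i+N$, so the weight is at most $C\beta^i\cdot2\theta^i/\Theta$. Summing over $i$ gives at most $C\Theta^{-2}\theta^{5J}$.

\emph{Aligned tuples of level $\ell<J$.} We claim that in a rescued tuple, either a guide has $u\ge c_N\beta^\ell$, or the edge is a pair edge and a target has $u\ge c\beta^\ell$. For pair edges, this follows from Lemma~\ref{lem:atomic}. Consider a tie edge aligned at $j$, with target $x$.
\begin{itemize}
\item If $\sigma=+$, then $\bar S<0$ means that the target has index greater than $j$. Thus $\ell=j$ and $x<\frac78\beta^j$. The displacements of the guides add up to at least $\beta^\ell/8$.
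\item If $\sigma=-$, then the target has index $\ell\le j-N$. Since $\ell<J$, we have $x<-\frac98\beta^{\ell+N}$. The displacements of the guides add up to at least $\beta^{\ell+N}/8$.
\end{itemize}
This proves the claim.

Fix a guide with $u\ge c_N\beta^\ell$. Both $j$ and the indices of the targets are at least $\ell$. By (a) and (c), the weight of the other coordinates is at most $C_N\theta^ru^{(4-k)/4}u^{k/4}=C_N\theta^ru$. These tuples have total weight $o(1)U^+$.

Fix instead a target of a pair edge with $u\ge c\beta^\ell$. Let $i\ge0$ be the smallest index of its type with $c\beta^i\le u$, so that $i\le\ell<J$. By (b) and the first bound in~\eqref{eq:dom}, the weight of the other coordinates is at most
\[
M_i^\sigma\sum_{j\ge i}B_j^\sigma\le C\kappa\beta^i\le C\kappa u .
\]
Each type is the target of exactly one pair edge. These tuples therefore have total weight at most $C\kappa U^+$, with $C$ independent of $N$.

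Altogether, the rescued tuples have weight at most $(C\kappa+o(1))U^++C\Theta^{-2}\theta^{5J}$.

\subsection{The cost of moving to the left.}

Consider a tie edge aligned at $j$, with $r_\sigma\le j<J$, whose target has index $j$. Then $\bar S=0$. Let $u_0$ be the displacement of the target, and $u_1,\ldots,u_4$ those of the guides. We have
\[
\mathbf 1_{S<0}\ \ge\ 8\beta^{-j}\Big(u_0^--\sum_{i=1}^4u_i^+\Big).
\]
Indeed, the right-hand side is nonpositive when $S\ge0$, and it is at most $1$ because $u_0^-\le\beta^j/8$.

We integrate this inequality and sum over $\sigma$ and $j$. By (b), $A_j^\sigma\ge\beta^j/2$. The targets thus contribute at least $4U_0^-$, where $U_0^-$ is the part of $U^-$ coming from indices less than $J$. By (c) and $q_j^\sigma\le2\theta^j$, the guides subtract at most $C_N\theta^rU^+$. A point of index $i\in[J,J+N)$ has $u^-\le\beta^i$, so $U^--U_0^-\le C\Theta^{-1}\theta^{5J}$. Inequality~\eqref{eq:diff} now gives
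\[
\Phi(p)-\Phi(q)\ \ge\ 4U^--(C\kappa+o(1))\,U^+-C\,\Theta^{-2}\theta^{5J}.
\]
Since the slopes lie in $[1/2,2]$, we also have $L(p)-L(q)\ge U^+/2-2U^-$. Adding the two inequalities proves the lemma, once $\kappa$ is small and $r$ is large. \hfill$\square$

\end{document}
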